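\documentclass[10pt]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\M}{\mathcal M}
\newcommand{\V}{\mathcal V}
\newcommand{\D}{\mathcal D}
\newcommand{\Ee}{\mathcal E}
\newcommand{\F}{\mathcal F_\Lambda}
\newcommand{\Sd}{\mathbb S^d}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathsf K}
\newcommand{\br}{\langle\theta\rangle}
\newcommand{\vs}{\varsigma}

\begin{document}

\title{On the degrees for which needlet $U$-statistics are always asymptotically normal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Poisson $U$-statistic of degree $n\ge2$ that estimates the sum of the $n$th powers of the needlet coefficients of a density at resolution level $j$, when the expected number of observations per pixel is bounded below. On the sphere $\Sd$, $d\ge2$, we prove that it is asymptotically normal for every needlet frame, every smooth positive density and every such sequence of intensities if and only if $n=2$ or $n=4$. In every other degree there are a frame, a density and intensities for which, along a subsequence, the first chaos cancels and a non-Gaussian second chaos carries all the variance. For $n=4$, on any compact manifold of dimension at least two carrying a needlet frame, the convergence is uniform over densities with fixed positive upper and lower bounds. The worst-case rate is however slower than every power of the frequency, and for the usual window it lies between two negative powers of $j$.
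\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivations and overview of the literature}
Needlets are localized tight frames, constructed on the sphere in \cite{NPW} and on compact homogeneous manifolds in \cite{GP}. Besov norms are assembled from the power sums $\sum_k\beta_{j,k}^n$ of needlet coefficients, and the natural unbiased estimator of such a sum is a $U$-statistic of degree $n$. For Poisson samples, the Stein--Malliavin bounds of \cite{RS,LRP} have been applied to linear needlet statistics in \cite{DMP}, to degree two in \cite{BDMP}, and to arbitrary degree by Bourguin and Durastanti \cite{BD}. Further results on quadratic functionals can be found in \cite{RLTV,Dur}.

In \cite{BD} the density is taken in a Besov space. It is argued there that the variance is carried by the first chaos, by the last one, or by all of them equally, and that the limit is Gaussian in each case. This suggests a question which does not seem to have been raised: \emph{in which degrees is the Gaussian limit guaranteed, whatever the density and however large the sample?}

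The question has content because needlets are linearly dependent. The kernel of the first chaos is a multiple of $\sum_k\beta_{j,k}^{n-1}\psi_{j,k}$, and this sum can be almost zero although its coefficients are not. For even $n$, pairing it with the density gives $\sum_k\beta_{j,k}^n>0$, so one expects a distinction between even and odd degrees. The true answer is different: the good degrees are exactly $2$ and $4$. In particular the trichotomy of \cite{BD} does not hold for the actual variances, and the main theorem of that paper needs further hypotheses; see Section \ref{sec:comp}.

\subsection{Framework and main results}
Let $\M$ be a compact connected Riemannian manifold without boundary, of dimension $d\ge2$ and volume $|\M|$. Put $\D=\sqrt{-\Delta}$ and call its eigenvalues frequencies. Fix $B>1$ and a smooth window $b\ge0$ which is positive exactly on $(1/B,B)$. We call $b$ \emph{standard} if $\log(1/b(x))$ is comparable to the reciprocal of the distance from $x$ to $\{1/B,B\}$ near both ends of this interval. The usual window, built from $\exp(-1/(1-x^2))$ as in \cite[Chapter 10]{MP}, is standard.

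We write $L=B^j$ and $T=T_j=b(\D/L)$. A \emph{needlet frame} is given, for all large $j$, by nodes $\xi_k=\xi_{j,k}$ and weights $\lambda_k=\lambda_{j,k}$ such that:
\begin{itemize}
\item[(F1)] $\lambda_k\asymp L^{-d}$, and distinct nodes are at distance $\gtrsim1/L$;
\item[(F2)] for some fixed $\tau>B$, one has $\sum_k\lambda_k(uv)(\xi_k)=\int uv\,dx$ whenever $u$ and $v$ have frequencies at most $\tau L$.
\end{itemize}
The needlets are $\psi_k=\sqrt{\lambda_k}\,T(\cdot,\xi_k)$, where $T(x,y)$ is the kernel of $T$. A frame on $\Sd$ is a \emph{design frame} if its weights are equal and its cubature is exact for polynomials of degree at most $nBL$, where $n$ is the degree of the statistic. Such frames exist by \cite{BRV}.

For $\Lambda>1$, let $\F$ be the set of probability densities with $\Lambda^{-1}\le|\M|f\le\Lambda$. Let $\mathcal N$ be a Poisson process with control measure $R\mu$, where $\mu=f\,dx$. For $n\ge2$ put
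\[
U_j=\sum_{(x_1,\dots,x_n)\in\mathcal N^n_{\ne}}\ \sum_k\psi_k(x_1)\cdots\psi_k(x_n),
\qquad
\widetilde U_j=\frac{U_j-\E U_j}{\sqrt{\operatorname{Var}U_j}}.
\]
Then $\E U_j=R^n\sum_k\beta_k^n$, with $\beta_k=\int\psi_kf\,dx$. We always assume $R\ge L^d$. Let $Z$ be a standard normal variable and $d_W$ the Wasserstein distance. Throughout, $j$ is large. The constants $c,C$ and those implied by $\lesssim$ and $\asymp$ may depend on $\M$, the frame, $n$ and $\Lambda$, but not on $j$, $f$ or $R$.

\subsubsection{Main results: Poissonized case}

\begin{theorem}\label{t:main}
Fix $d\ge2$, $B$, $b$ and $n\ge2$. The following are equivalent.
\begin{enumerate}
\item[(a)] For every needlet frame on $\Sd$, every smooth positive density and every sequence $R_j\ge B^{jd}$, the variables $\widetilde U_j$ converge in law to $Z$.
\item[(b)] $n=2$ or $n=4$.
\end{enumerate}
\end{theorem}

Each implication comes from a more precise statement. Define the worst-case distance
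\[
W_j(n)=\sup\big\{d_W(\widetilde U_j,Z): f\in\F,\ R\ge B^{jd}\big\}.
\]

\begin{theorem}\label{t:pos}
For every needlet frame on $\M$:
\begin{enumerate}
\item[(i)] $W_j(2)\lesssim B^{-jd/2}$;
\item[(ii)] $W_j(4)\to0$, but $B^{\epsilon j}W_j(4)\to\infty$ for every $\epsilon>0$;
\item[(iii)] if the window is standard, then $j^{-C}\le W_j(4)\le j^{-c}$ for some $c,C>0$ and all large $j$.
\end{enumerate}
\end{theorem}

Part (i) is routine and is included for comparison. We say that \emph{the second chaos takes over} if, along even $j$, the share of $\operatorname{Var}U_j$ due to the second chaos tends to one and $\liminf d_W(\widetilde U_j,Z)>0$.

\begin{theorem}\label{t:neg}
Let $\M=\Sd$ and $\Lambda>1$.
\begin{enumerate}
\item[(i)] Let $n\ge6$ be even. There are a needlet frame, a smooth $f\in\F$ and integers $R_j\ge B^{jd}$ for which the second chaos takes over. If $(n-4)(d-2)>4$, any design frame can be used.
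\item[(ii)] Let $n\ge3$ be odd. The same conclusion holds for any design frame. Moreover, for any design frame and any $s>0$, there is $f\in\F\cap\mathcal B^s_{\infty,\infty}$ for which the second chaos takes over whenever
\[
R_j\,B^{-j(2s+d+d/(n-2))}\to\infty\qquad\text{and}\qquad\log R_j=o(B^j).
\]
\end{enumerate}
\end{theorem}

\subsubsection{Main results: de-Poissonized case}
For an integer $R$, let $U_j'$ be the same statistic computed from $R$ independent points with density $f$. Let $\widetilde U_j'$ be its standardization.

\begin{corollary}\label{c:dep}
Theorem \ref{t:main} remains true with $\widetilde U_j'$ in place of $\widetilde U_j$ and with integer $R_j$.
\end{corollary}

\subsection{Applications to confidence intervals}
Power sums of needlet coefficients enter global thresholding and higher-order spectral statistics; see \cite[Section 1.3]{BD}. By Theorem \ref{t:pos}, Gaussian quantiles for the standardized quartic statistic are asymptotically valid uniformly over $\F$, although no polynomial error bound holds uniformly. In the examples of Theorem \ref{t:neg} the limit is not Gaussian, and the variance given by linearization is a vanishing fraction of the true one.

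\subsection{Plan of the paper}
Section \ref{sec:prel} gathers the tools that we quote. Section \ref{sec:main} deduces the theorems from the propositions proved in Section \ref{sec:aux}. Section \ref{sec:comp} explains the role of the degree four, compares with earlier work and says what is left open.

\section{Preliminaries}\label{sec:prel}

\subsection{Poisson random measures and $U$-statistics}
Let $I_p$ be the multiple integral with respect to $\mathcal N-R\mu$, and put $a_k=\sqrt R\,\beta_k$. By \cite[Theorem 3.6]{RS},
\[
R^{-n/2}(U_j-\E U_j)=\sum_{p=1}^nR^{-p/2}I_p(g_p),
\qquad
g_p=\binom np\sum_ka_k^{n-p}\psi_k^{\otimes p}.
\]
An unadorned $\|\cdot\|$ is the norm of $L^2(\mu^p)$. The $p$th term has variance $V_p=p!\|g_p\|^2$, and we set $\sigma^2=\sum_pV_p$.

We also use the diagram formula \cite[Theorem 3.1]{LPST}. For a bounded symmetric $g$, the moment $\E I_2(g)^m$ is a sum over the partitions of the $2m$ arguments of $g^{\otimes m}$ that have no singleton and never join the two arguments of one factor. Each term is obtained by identifying the variables in each block and integrating against the control measure. The partitions into pairs give the moment of the corresponding Gaussian double integral.

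\subsection{Stein--Malliavin bounds}
The contraction $g_p\star_r^\ell g_q$ identifies $r$ variables of the two kernels and integrates $\ell$ of them against $\mu$. Our kernels are bounded, so \cite[Theorem 3.5]{LRP} applies. It gives
\begin{equation}\label{e:lrp}
d_W(\widetilde U_j,Z)\lesssim\sigma^{-2}\Big(\max R^{-(r-\ell)/2}\|g_p\star_r^\ell g_q\|+\max_pR^{-p/2}\|g_p\|^2_{L^4(\mu^p)}\Big),
\end{equation}
where the first maximum is over $1\le\ell\le r\le p\le q\le n$ with $\ell<q$.

\subsection{Needlets on compact manifolds}
We measure lengths in wavelengths. Put $\delta(x,y)=L\operatorname{dist}(x,y)$ and $d\omega=L^ddx$, and let $\|\cdot\|_p$ be the norm of $L^p(\omega)$. Multipliers $m$ are smooth and are extended evenly to $\R$. Let $\K_m$ be the kernel of $m(\D/L)$ with respect to $\omega$, and let $\check m$ be the radial kernel of the Fourier multiplier $m(|D|)$ on $\R^d$. For $m$ supported in a fixed compact set and any real $L\ge1$,
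\begin{align}
|\K_m(x,y)|&\le C_k\|m\|_{C^{k'}}(1+\delta(x,y))^{-k},\label{e:loc}\\
\K_m(x,y)&=\check m(\delta(x,y))+O\big(\|m\|_{C^1}(1+\delta(x,y))^2/L\big).\label{e:weyl}
\end{align}
In \eqref{e:loc}, $k$ is arbitrary and $k'$ depends only on $k$ and $d$; see \cite[Section 3]{CKP}. The estimate \eqref{e:weyl} holds for $\operatorname{dist}(x,y)\le c$. It follows by integrating $m'$ against H\"ormander's pointwise Weyl law \cite[Theorem 4.4]{Hor}, in the form recalled in \cite[Section 1.2]{CH}.

Let $\V=\V_j$ be the span of the eigenfunctions with frequencies in $(L/B,BL)$. The operator $T$ has range $\V$ and is invertible on $\V$. Choose $m$ equal to $1$ on $[0,B]$ and supported in $[-\tau,\tau]$. For $v\in\V$, (F2) gives
\[
v=\int\K_m(\cdot,y)v(y)\,d\omega(y)=\sum_kL^d\lambda_k\,v(\xi_k)\K_m(\cdot,\xi_k).
\]
With \eqref{e:loc} and Young's inequality, this yields
\begin{gather}
\|v\|_q\lesssim\|v\|_p\asymp\|(v(\xi_k))_k\|_{\ell^p}\qquad(1\le p\le q\le\infty),\label{e:mz}\\
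|v(x)|\lesssim v^*(x):=\sum_k|v(\xi_k)|(1+\delta(x,\xi_k))^{-d-2}.\label{e:star}
\end{gather}
The first inequality in \eqref{e:mz} also holds for $v$ with values in a Hilbert space. By \eqref{e:loc} and \eqref{e:weyl}, we have $\|\psi_k\|\asymp1$ and $\sum_k|\psi_k(x)|\lesssim L^{d/2}$.

Define the \emph{amplitude} $A\ge0$ and the \emph{profile} $v\in\V$ by
\[
(R/L^d)^{1/2}\,Tf=Av,\qquad\|v\|_\infty=1,
\]
with $v$ arbitrary if $Tf=0$. Then $a_k=A(L^d\lambda_k)^{1/2}v(\xi_k)$ and $1+A\lesssim(R/L^d)^{1/2}$. Let $\nu$ be the measure with mass $(L^d\lambda_k)^{n/2}\asymp1$ at each $\xi_k$. The size of the first chaos will be governed by
\[
\Ee(v)=\sup_{\|\varphi\|_2\le1}\Big|\int v^{n-1}\,T\varphi\,d\nu\Big|.
\]
Finally, put
\[
b_*(h)=\min_{[1/B+h,\,B-h]}b,\qquad b^*(h)=\max_{[B-h,\,B]}b.
\]
Since $b$ is smooth, $b^*(h)=O(h^k)$ for every $k$.

\subsection{Besov spaces and polynomials on the sphere}\label{s:sph}
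A sum $\sum_ju_j$ with $u_j\in\V_j$ and $\|u_j\|_\infty\lesssim B^{-js}$ belongs to $\mathcal B^s_{\infty,\infty}$. We write $\mathcal P_N$ for the polynomials of degree at most $N$ on $\Sd$. Spherical harmonics of degree $\ell$ have frequency $\ell+O(1)$. By \cite[Theorem 1]{BRV}, for each $N$ there is an equal-weight cubature which is exact on $\mathcal P_N$ and has $\asymp N^d$ nodes at mutual distances $\gtrsim1/N$.

For $\alpha,\gamma>-1/2$, let $J_N^{\alpha,\gamma}=\sqrt{\pi N}\,P_N^{(\alpha-1/2,\gamma-1/2)}(\cos\theta)$, where $P_N^{(\cdot,\cdot)}$ is the Jacobi polynomial. It is orthogonal to the polynomials in $\cos\theta$ of lower degree, for the measure $(\sin\frac\theta2)^{2\alpha}(\cos\frac\theta2)^{2\gamma}d\theta$. By \cite[Theorems 8.21.13 and 7.32.2]{Sze}, for $c/N\le\theta\le\pi-c/N$,
\begin{equation}\label{e:jac}
J_N^{\alpha,\gamma}=(\sin\tfrac\theta2)^{-\alpha}(\cos\tfrac\theta2)^{-\gamma}
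\Big[\cos\Big(\big(N+\tfrac{\alpha+\gamma}2\big)\theta-\tfrac{\pi\alpha}2\Big)+O\Big(\frac1{N\sin\theta}\Big)\Big].
\end{equation}
On the two remaining intervals, $J_N^{\alpha,\gamma}$ is $O(N^\alpha)$ and $O(N^\gamma)$ respectively.

\section{Main results}\label{sec:main}

We first note that any sequence of profiles comes from a density.

\begin{lemma}\label{l:real}
Let $v_j\in\V_j$ with $\|v_j\|_\infty=1$ be given for all large $j$ of one parity. There are a smooth $f\in\F$ and integers $R_j\ge B^{jd}$ such that, for these $j$, the profile is $v_j$ and the amplitude is $L^d$.
\end{lemma}

\begin{proof}
The spaces $\V_j$ in question are orthogonal to each other and to the constants. Take
\[
f=|\M|^{-1}+\sum_jB^{3jd/2}R_j^{-1/2}\,T_j^{-1}v_j,
\]
with $R_j$ so large that the $j$th term has $C^j$ norm at most $c2^{-j}$, for a small $c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:pos}]
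For $n=2$, Lemma \ref{l:var} and Proposition \ref{p:up} give $d_W\lesssim\sigma^{-1}\lesssim L^{-d/2}$. For $n=4$ they give
\begin{equation}\label{e:four}
d_W(\widetilde U_j,Z)\lesssim\frac{(1+A)^2}{A^3\Ee(v)+A^2\|v\|_4^2+L^{d/2}}.
\end{equation}
Let $r$ lie in the range allowed by Proposition \ref{p:grow} and satisfy $r^{-d}b_*(1/(2r))\ge L^{-d/16}$. If $A\le L^{d/8}$ or $\Ee(v)\ge L^{-d/16}$, the right side of \eqref{e:four} is $\lesssim L^{-d/16}$. Otherwise Proposition \ref{p:grow} shows that $\|v\|_4^4\gtrsim r^\kappa$. Hence
\[
W_j(4)\lesssim L^{-d/16}+r^{-\kappa/2}.
\]
For any window, we can let $r\to\infty$ slowly. For a standard window, we can take $r$ to be a small multiple of $j$. This proves the upper bounds.

For the lower bounds, take the profile of Proposition \ref{p:slow} and apply Lemma \ref{l:real} and Proposition \ref{p:low}(b). We obtain
\[
W_j(4)\ge cr^{-C}-C\big(L^dr^Cb^*(2/r)+L^{-d/2}\big).
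\]
The subtracted terms are negligible if $r=L^\epsilon$ with $\epsilon>0$ small. For a standard window they are also negligible if $r$ is a large multiple of $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:neg}]
(i) Proposition \ref{p:even} provides a frame and profiles with $\|v\|_{2n-4}\lesssim1$ and $L^d\Ee(v)\to0$. It remains to apply Lemma \ref{l:real} and Proposition \ref{p:low}(b).

(ii) Take the profiles $v_j$ of Proposition \ref{p:odd}. By that proposition and Lemma \ref{l:var},
\[
\|g_2\|_{\rm op}\asymp\|g_2\|\asymp A^{n-2},
\qquad
\sum_{p\ne2}\frac{V_p}{V_2}\lesssim A^2e^{-cL}+A^{-2}+L^dA^{-2(n-2)}
\]
for $A\ge1$. Recall that $L^d/R\lesssim A^{-2}$. By Proposition \ref{p:low}(a), the second chaos therefore takes over if $A^{2(n-2)}/L^d\to\infty$ and $\log A=o(L)$. This covers $A=L^d$, so Lemma \ref{l:real} gives a smooth example.

For the last assertion, take $f=|\M|^{-1}+c\sum_jB^{-js}T_j^{-1}v_j$, summed over large even $j$, with $c$ small. Since $\|T_j^{-1}v_j\|_\infty\lesssim1$, this density lies in $\F\cap\mathcal B^s_{\infty,\infty}$. Its amplitude satisfies $A^2=c^2R_jB^{-j(2s+d)}$, which gives the stated range.
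\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
A smooth positive density lies in some $\F$, so Theorem \ref{t:pos} shows that (b) implies (a). For variables with bounded second moments, convergence in law implies convergence in $d_W$. Hence Theorem \ref{t:neg} gives the converse.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:dep}]
Let $X_1,X_2,\dots$ be independent with law $\mu$. Let $\bar g_p$ be obtained from $g_p$ by replacing $\psi_k$ by $\psi_k-\beta_k$, so that $\|\bar g_p\|\le\|g_p\|$. Let $D_p(N)$ be the sum of $\bar g_p$ over the $p$-tuples of distinct indices not exceeding $N$, and put $D_0=\sum_ka_k^n$. With $(N)_p$ the falling factorial, the statistic built on $X_1,\dots,X_N$ equals
\[
R^{n/2}\sum_{p=0}^nc_p(N)R^{-p/2}D_p(N),\qquad c_p(N)=(N-p)_{n-p}/R^{n-p}.
\]
Taking $N=R$ gives $U_j'$. Taking $N$ to be an independent Poisson variable of mean $R$ gives $U_j$.

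For $p\ge1$ and deterministic $N,N'$, we have $\E D_p(N)D_p(N')=p!\,(N\wedge N')_p\|\bar g_p\|^2$. Also, the Poisson variable satisfies $N/R=1+O(R^{-1/2})$ in every $L^q$. The $p$th terms of the two sums therefore differ by $O(R^{-1/4}\sigma)$ in $L^2$.

After centering, the terms with $p=0$ differ in $L^2$ by
\[
O\big(R^{-1/2}|D_0|\big)=O\Big(\Big|\int g_1f\,dx\Big|\Big).
\]
This is $o(\sigma)$ for fixed $f$, because $g_1\in\V_j$ and the projection of $f$ on $\V_j$ tends to zero in $L^2(dx)$. Thus $\E(\widetilde U_j-\widetilde U_j')^2\to0$ along any sequence of levels with $\sigma>0$, and the corollary follows from Theorems \ref{t:pos} and \ref{t:neg}.
\end{proof}

\section{Some interpretations and comparisons with other results}\label{sec:comp}

Let $n\ge4$ be even. Cancellation of the first chaos means that the profile almost solves the Euler--Lagrange equation of the energy $\int v^nd\nu$ on $\V$. Proposition \ref{p:grow} says that such a profile cannot have bounded $L^n$ norm. On the other hand, the second chaos is far from Gaussian when the profile has bounded $L^{2n-4}$ norm. The first property excludes the second when $2n-4\le n$, that is, for $n=4$. For $n\ge6$ there is room between the two exponents, and Proposition \ref{p:even} constructs a solution in that gap.

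Theorem 1.2(i) of \cite{BD} (we use the arXiv numbering) asserts that $d_W\lesssim R^{-1/2}B^{js}$ for Besov densities whenever $RB^{-j(2s+d)}\to\infty$. Theorem \ref{t:neg}(ii) with $R_j=B^{j(2s+3d)}$ contradicts this as stated. The source of the discrepancy is the variance bound in \cite[Lemma 5.1]{BD}. It retains only the diagonal terms of $V_p$, and it uses the Besov bound on the coefficients as a two-sided estimate. In our examples the off-diagonal terms of $V_1$ cancel the diagonal ones. Our densities have spatially concentrated coefficients, and we make no claim about a version of that theorem which assumes two-sided bounds on all the power sums.

Redundancy is essential. If the needlets of one level formed a Riesz sequence with uniform constants, we would have $\sigma^2\gtrsim A^{2n-2}+L^d$, and Proposition \ref{p:up} would give normality in every degree.

Non-Gaussian limits caused by the cancellation of a low chaos are known for nodal lengths \cite{MPRW}. For wavelet statistics they are known to arise from long memory \cite{CRTT}, a different mechanism from ours. Several of our arguments adapt classical ideas. The weighted absorption in Proposition \ref{p:grow}, and the use of a variable weight to change a decay exponent in Proposition \ref{p:even}, are modelled on the elliptic theory of Meyers \cite{Mey} and Widman \cite{Wid}. The idea that orthogonal polynomials are nearly extremal in weighted $L^n$ norms goes back to Bernstein \cite{Ber}. The approximation of monomials in Proposition \ref{p:odd} is that of Newman and Rivlin \cite{NR}. The comparison with Gaussian moments in Proposition \ref{p:low} is an elementary instance of Poisson--Gaussian invariance, studied in general in \cite{MZ}.

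Three points are left open. For even $n\ge6$ with $(n-4)(d-2)\le4$, which includes $d=2$, our frames have unequal weights, and we do not know whether design frames admit counterexamples. In the even examples, $R_j$ grows faster than any power of $B^j$, and we do not know whether this is necessary. Finally, we have not determined the exponent in Theorem \ref{t:pos}(iii).

\section{Auxiliary results}\label{sec:aux}

\subsection{Variance and distance estimates}
We write $\|g_2\|_{\rm op}$ for the norm of the integral operator with kernel $g_2$ on $L^2(\mu)$.

\begin{lemma}\label{l:var}
We have $V_1\asymp A^{2n-2}\Ee(v)^2$, $V_n\lesssim L^d$, and $V_p\lesssim\|Av\|_{2n-2p}^{2n-2p}$ for $p<n$. If $n$ is even, then $V_n\gtrsim L^d$. If $n\ge4$ is even, then also $V_2\gtrsim\|Av\|_{2n-4}^{2n-4}$ and $\|g_2\|_{\rm op}\gtrsim A^{n-2}$.
\end{lemma}

\begin{proof}
The norms for $\mu$ and $dx$ are equivalent, and
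\[
\int g_1\varphi\,dx=nA^{n-1}L^{-d/2}\int v^{n-1}T\varphi\,d\nu.
\]
This gives the first claim. By (F2), $\sum_k(\int\varphi\psi_k\,dx)^2=\int(T\varphi)^2dx$, so the Gram matrix $G$ of $(\psi_k)$ in $L^2(\mu)$ has bounded norm. The Gram matrix $(G_{kl}^p)$ of $(\psi_k^{\otimes p})$ is a principal submatrix of $G^{\otimes p}$, so it has bounded norm too. Since
\[
V_p\asymp\sum_{k,l}a_k^{n-p}a_l^{n-p}G_{kl}^p,
\]
the upper bounds follow from \eqref{e:mz}. If $n$ and $p$ are even, all the terms are nonnegative and we may keep only the diagonal. Likewise, $g_2$ is then a sum of nonnegative rank-one operators, the largest of which has norm $\asymp A^{n-2}$.
\end{proof}

\begin{proposition}\label{p:up}
If $\sigma>0$, then $d_W(\widetilde U_j,Z)\lesssim(1+A)^{n-2}/\sigma$.
\end{proposition}

\begin{proof}
We bound each term in the parentheses of \eqref{e:lrp} by $C\sigma(1+A)^{n-2}$. In all the contractions, $q\ge2$.

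Suppose that $r=\ell$, so that $1\le r<q$. By the bound on the Gram matrices, $g_q$ defines an operator from $L^2(\mu^r)$ to $L^2(\mu^{q-r})$ of norm $\lesssim(1+A)^{n-q}$. Hence $\|g_p\star_r^rg_q\|\lesssim\sigma(1+A)^{n-q}$.

Suppose that $r>\ell$. The Cauchy--Schwarz inequality and $\sum_k|\psi_k|\lesssim L^{d/2}$ give
\[
\|g_p\star_r^\ell g_q\|\le\|g_p\|\sup_{x\in\M^{r-\ell}}\|g_q(x,\cdot)\|\lesssim\sigma(1+A)^{n-q}L^{d(r-\ell)/2},
\]
which suffices because $R\ge L^d$.

Finally,
\[
R^{-p/2}\|g_p\|_{L^4(\mu^p)}^2\le R^{-p/2}\|g_p\|\sup|g_p|\lesssim\sigma(L^d/R)^{p/2}(1+A)^{n-p}.
\]
For $p=1$, we conclude by using $1+A\lesssim(R/L^d)^{1/2}$.
\end{proof}

\begin{proposition}\label{p:low}
{\rm(a)} If $g_2\ne0$ and $\vartheta=\|g_2\|_{\rm op}/\|g_2\|$, then
\[
d_W(\widetilde U_j,Z)\ge c\vartheta^{10}-CL^d/R-\sqrt{2(1-V_2/\sigma^2)}.
\]
{\rm(b)} If $n\ge4$ is even and $A=L^d$, then $1-V_2/\sigma^2\lesssim L^{2d}\Ee(v)^2+L^{-d}$ and
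\[
d_W(\widetilde U_j,Z)\ge c\|v\|_{2n-4}^{-10(n-2)}-C\big(L^d\Ee(v)+L^{-d/2}\big).
\]
\end{proposition}

\begin{proof}
Put $g=g_2/\|g_2\|$ and $Y=I_2(g)/(R\sqrt2)$. Then $\E(\widetilde U_j-Y)^2\le2(1-V_2/\sigma^2)$.

In the diagram formula for $\E Y^m$, consider a partition with $P$ blocks, of sizes $s_1,\dots,s_P$. Integrate the variables one at a time, using H\"older's inequality with exponent $s_i$ for the $i$th variable. Each factor $g$ is then replaced by a mixed norm with exponents $s_i$ and $s_l$. By \eqref{e:mz}, applied in each variable, this norm is $\lesssim L^{d(1-1/s_i-1/s_l)}$. Since $\sum_i(s_i/2-1)=m-P$, the partition contributes $O((L^d/R)^{m-P})$.

Up to $O(L^d/R)$, the moments of $Y$ are therefore those of $2^{-1/2}\sum_ie_i(Z_i^2-1)$. Here the $e_i$ are the eigenvalues of $g$ and the $Z_i$ are independent copies of $Z$. In particular,
\[
\E Y^6\lesssim1,\qquad\E Y^4\ge3+12\vartheta^4-CL^d/R.
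\]
Testing against $\min(x^4,t^4)$ gives $|\E Y^4-3|\le4t^3d_W(Y,Z)+Ct^{-2}$ for all $t>0$. Hence $d_W(Y,Z)\gtrsim|\E Y^4-3|^{5/2}$, which proves (a).

In case (b), Lemma \ref{l:var} gives $\vartheta\gtrsim\|v\|_{2n-4}^{-(n-2)}$ and $V_2\gtrsim A^{2n-4}$. It also gives $V_p\lesssim L^dA^{2n-6}$ for $p\ge3$. Since $L^d/R\lesssim A^{-2}$, part (b) follows from part (a).
\end{proof}

\subsection{The quartic statistic}

\begin{proposition}\label{p:grow}
Let $n$ be even. There are $\kappa,\epsilon,r_0>0$ with the following property. If $v\in\V$, $\|v\|_\infty=1$, $r_0\le r\le L^\epsilon$ and $\Ee(v)\le r^{-d}b_*(1/(2r))$, then $\|v\|_n^n\gtrsim r^\kappa$.
\end{proposition}

\begin{proof}
We test the equation against a weighted copy of $v$. To keep the test function inside the band, we first move its spectrum away from both edges by dilations.

Choose $x_0$ with $|v(x_0)|=1$. Put $\Phi(y)=\exp_{x_0}(y/L)$ for $y\in\R^d$, and $\rho=L^{1/(4d+8)}$. We write $\eta$ for error terms of the form $r^CL^{-3/4}$. Only finitely many values of $C$ occur, and we take $\epsilon$ so small that $r\le\rho^{1/2}$ and $\eta\rho^d\to0$.

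\emph{Step 1: passage to $\R^d$.} Let $m$ be supported in $[-2B,2B]$, with $\|m\|_{C^k}\le C_kr^k$ for all $k$. Let $w$ on $\M$ and $\tilde w$ on $\R^d$ be bounded by $r^C$, with $w\circ\Phi=\tilde w$ on $\{|y|\le2\rho\}$. Then
\begin{equation}\label{e:trans}
|(m(\D/L)w)\circ\Phi-m(|D|)\tilde w|\le\eta\qquad\text{on }\{|y|\le\rho\}.
\end{equation}
Indeed, by \eqref{e:loc} and its Euclidean counterpart, both integrals may be restricted to $|y'|\le2\rho$. On this set we have $\delta(\Phi y,\Phi y')=|y-y'|+O(\rho^3/L^2)$, and the Jacobian is $1+O(\rho^2/L^2)$. By \eqref{e:weyl}, the total error is at most $r^C\rho^{d+2}/L$.

Take $m=1$ on $[1/B,B]$, supported within distance $1/r$ of this interval, and put $u=m(|D|)(v\circ\Phi)$. Then $|u|\le r^C$ everywhere, and $|u-v\circ\Phi|\le\eta$ for $|y|\le\rho$. Using two fixed smooth compactly supported Fourier multipliers, split $u=u_++u_-$ so that the spectra lie in
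\[
\{1\le|\zeta|\le B+1/r\}\qquad\text{and}\qquad\{1/B-1/r\le|\zeta|\le(1+B)/2\}
\]
respectively. Put $u^*=v^*\circ\Phi+\eta$. For $|y|\le\rho/2$ and every $y'\in\R^d$,
\begin{equation}\label{e:maj}
|u(y')|+|u_\pm(y')|+|\nabla u_\pm(y')|\lesssim(1+|y-y'|)^{4d+8}u^*(y).
\end{equation}
For $u$ and $|y'|\le\rho$, this follows from \eqref{e:star} and $v^*(x')\le(1+\delta(x,x'))^{d+2}v^*(x)$. For $u$ and $|y'|>\rho$, it follows from $|u|\le\eta L$. The other functions are convolutions of $u$ with fixed Schwartz functions.

\emph{Step 2: the test function.} Fix a real Schwartz function $\phi$ with $\phi(0)=1$ and spectrum in the unit ball. For $S_0\le S\le r$, put
\[
p_S(y)=\phi(y/S)\big[u_+\big((1-4B/S)y\big)+u_-\big((1+4B/S)y\big)\big].
\]
If the constant $S_0$ is large enough, the spectrum of $p_S$ lies in $\{1/B+1/S\le|\zeta|\le B-1/S\}$. By \eqref{e:maj}, the mean value theorem and the decay of $\phi$, for $|y|\le\rho/2$ we have
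\[
|p_S-\mathbf 1_{\{|y|\le S\}}u|\lesssim\min\Big(\frac{|y|}S,\frac S{|y|}\Big)u^*,
\qquad
|p_S|\lesssim(1+|y|/r)^{-d}.
\]

Let $0<\kappa\le1/2$ and $p=\int_{S_0}^rp_S\,\kappa S^{-\kappa-1}dS$. Let $P$ be equal to $p\circ\Phi^{-1}$ on the ball $\mathcal B=\{\delta(\cdot,x_0)\le\rho/2\}$, and to zero elsewhere. Put $\Theta=\max(\delta(\cdot,x_0),S_0)^{-\kappa}$. At $x=\Phi(y)\in\mathcal B$,
\begin{gather*}
\int_{S_0}^r\mathbf 1_{\{|y|\le S\}}\,\kappa S^{-\kappa-1}dS=(\Theta-r^{-\kappa})_+,\\
\int_{S_0}^r\min\Big(\frac{|y|}S,\frac S{|y|}\Big)\kappa S^{-\kappa-1}dS\le3\kappa\Theta.
\end{gather*}
Outside $\mathcal B$ we have $\Theta\le r^{-\kappa}$. Thus, on all of $\M$ and with $C$ independent of $\kappa$,
\begin{equation}\label{e:test}
|P-\Theta v|\le C\kappa\,\Theta v^*+r^{-\kappa}|v|+\eta\mathbf 1_{\mathcal B}.
\end{equation}

\emph{Step 3: use of the equation.} Now take $0\le m\le1$ equal to $1$ on $[1/B+1/r,B-1/r]$ and supported within distance $1/(2r)$ of this interval. Put $P'=m(\D/L)P$.

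We have $m(|D|)p=p$. Since $r\le\rho^{1/2}$, the function $p$ is $O(L^{-k})$ for every $k$ on $\{|y|\ge\rho/2\}$. So \eqref{e:trans} gives $|P'-P|\le\eta$ where $\delta(\cdot,x_0)\le\rho$. Elsewhere $P=0$, and $|P'|\le r^CL^{-d-1}$ by \eqref{e:loc}. Hence $\int|P-P'|\,d\nu=o(1)$.

Moreover, $P'=T\varphi$ with
\[
\|\varphi\|_2\le\|P\|_2/b_*(1/(2r))\lesssim r^{d/2}/b_*(1/(2r)).
\]
The hypothesis on $\Ee(v)$ now yields $|\int v^{n-1}P\,d\nu|\le Cr^{-d/2}+o(1)$.

\emph{Step 4: absorption.} Let $I=\int\Theta v^nd\nu$. Jensen's inequality and $\Theta(x)\le(1+\delta(x,x'))\Theta(x')$ show that $\int\Theta(v^*)^nd\nu\lesssim I$ and $1\lesssim v^*(x_0)^n\lesssim I$, uniformly in $\kappa$. Multiplying \eqref{e:test} by $|v|^{n-1}$ and integrating against $\nu$, we get
\[
I\le C\kappa I+Cr^{-\kappa}\|v\|_n^n+Cr^{-d/2}+o(1).
\]
It remains to choose $\kappa$ small and then $r_0$ large.
\end{proof}

\begin{proposition}\label{p:slow}
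Let $n=4$, and let $r_0\le r\le L^{1/4}$ with $r_0$ a large constant. There is $v\in\V$ with $\|v\|_\infty=1$, $\|v\|_4\le r^C$ and $\Ee(v)\le r^Cb^*(2/r)$.
\end{proposition}

\begin{proof}
Take $m$ supported in $(B-2/r,B-1/r)$ and equal to $1$ on the middle third of this interval, with $\|m\|_{C^k}\le C_kr^k$. Put $v_1=\K_m(\cdot,x_0)$ for some point $x_0$. By \eqref{e:loc}, $\|v_1\|_1+\|v_1\|_4\le r^C$. By \eqref{e:weyl}, $\|v_1\|_2^2=\K_{m^2}(x_0,x_0)\gtrsim1/r$.

Let $\V'$ be the part of $\V$ with frequencies at most $(B-2/r)L$, and let $v$ minimize $\int v^4d\nu$ over $v_1+\V'$. Then $\|v\|_4\le r^C$ by \eqref{e:mz}, and $\int v^3h\,d\nu=0$ for $h\in\V'$. Therefore $\Ee(v)\lesssim\|v\|_6^3\,b^*(2/r)$. Finally, $\int vv_1\,d\omega=\|v_1\|_2^2$, so that $\|v\|_\infty\ge r^{-C}$. Dividing $v$ by this norm completes the proof.
\end{proof}

\subsection{Even degrees at least six}

\begin{proposition}\label{p:even}
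Let $n\ge6$ be even. There are a needlet frame on $\Sd$ and functions $v\in\V_j$ such that
\[
\|v\|_\infty=1,\qquad\|v\|_{2n-4}\lesssim1,\qquad\Ee(v)=O(L^{-k})\ \text{ for every }k.
\]
If $(n-4)(d-2)>4$, such functions exist for every design frame.
\end{proposition}

\begin{proof}
We construct an approximate critical point of the energy from a Jacobi polynomial, and then correct it by convexity.

Put $q=2n-4$ and $n'=n/(n-1)$. Take $\vs=\frac12+\frac1n$ for the first assertion and $\vs=0$ for the second. Set
\[
\alpha_\pm=\frac{d-1\pm\vs}n,\qquad\gamma_\pm=\alpha_\pm\mp\vs=d-1-(n-1)\alpha_\pm.
\]
Since $n(q\alpha_+-d)=(n-4)(d-2)-4+q\vs$, in both cases we have
\[
q\alpha_+>d,\qquad0<\alpha_-\le\alpha_+,\qquad-\tfrac12<\gamma_+\le\gamma_-.
\]

Let $N=BL+O(1)$ be the largest degree occurring in $\V$, and let $\V'=\V\cap\mathcal P_{N-1}$. With $\theta$ the colatitude, put
\[
t=\Big(N+\frac{d-1}n\Big)\theta-\frac{\pi\alpha_+}2,\qquad
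\br=1+L\sin\theta,\qquad
H=(L\sin\tfrac\theta2)^{-\alpha_+}(\cos\tfrac\theta2)^{-\alpha_-}.
\]
The formula for $H$ is used on $[1/L,\pi-1/L]$, and $H$ is extended continuously by a constant on each polar cap. Outside the caps, the image of $H^nd\omega$ under $\theta$ is comparable to $L^{1-\vs}(\tan\frac\theta2)^{-\vs}d\theta$. Also $H\lesssim\br^{-\alpha_+}$ everywhere. It follows that
\begin{equation}\label{e:H}
\|H/\br\|_n+\|H^{n-1}/\br\|_{n'}+\|H\|_q\lesssim1.
\end{equation}

\emph{Step 1: a frequency estimate.} Let $\chi=\chi_0(L\sin\theta/r_1)$, where $r_1\ge1$ and $\chi_0$ is a smooth cutoff increasing from $0$ on $[0,1]$ to $1$ on $[2,\infty)$. Let $M$ be $1$, $H$ or $H^{n-1}$, and let $k$ be a nonzero integer. Let $m$ be a fixed multiplier which is constant outside a compact set and vanishes near $|k|B$. We claim that, uniformly in $r_1$,
\begin{equation}\label{e:freq}
|m(\D/L)(\chi Me^{ikt})|\lesssim\frac M{r_1+L\sin\theta}.
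\end{equation}

The $l$th derivative of $\chi M$ is $O(M/\sin^l\theta)$ for $l\le2$. On zonal functions, $\Delta=\partial_\theta^2+(d-1)\cot\theta\,\partial_\theta$. Hence $(L^{-2}\Delta+k^2B^2)(\chi Me^{ikt})$ satisfies the bound in \eqref{e:freq}.

We apply to this function the multiplier $m(x)/(k^2B^2-x^2)$. It can be written as $\sum_{l\ge0}4^{-l}m_l(2^{-l}x)$, with the $m_l$ bounded in $C_c^\infty$. The right side of \eqref{e:freq} changes by a factor at most $C(1+\delta(x,y))^C$ between two points $x$ and $y$. By \eqref{e:loc} at scale $2^lL$, each term of the series preserves the bound, and \eqref{e:freq} follows.

\emph{Step 2: a periodic weight.} We need a positive $\pi$-periodic trigonometric polynomial $w_0$ with mean one, with no other frequency of modulus less than $4$, and such that
\begin{equation}\label{e:phase}
\int_0^{2\pi}w_0^{n/2}\,\Gamma\,dt=0,\qquad\Gamma(t)=\cos^{n-1}t\,\sin(t+\pi\vs/2).
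\end{equation}
If $\vs=0$, take $w_0=1$.

Otherwise, $\Gamma$ is $\pi$-periodic, has positive mean, and is negative on $(-\pi/2,-\pi\vs/2)$. Choose a $\pi$-periodic trigonometric polynomial $0\le e\le1/2$ with $\int e^{n/2}\Gamma<0$. Let $\zeta+1$ be the Fej\'er kernel of order $Q$, normalized to have mean one. Put $w_1(t)=1+e(t)\zeta(2Q't)\ge1/2$. For $Q'$ large in terms of $Q$ and $e$, the function $w_1$ has the required frequencies, and
\[
\int w_1^{n/2}\Gamma=\sum_{l=0}^{n/2}\binom{n/2}l\,\operatorname{mean}(\zeta^l)\int e^l\,\Gamma.
\]
For $l\ge2$, the mean of $\zeta^l$ is comparable to $Q^{l-1}$ as $Q\to\infty$. So the last term dominates, and the sum is negative for large $Q$. A suitable convex combination of $1$ and $w_1$ then satisfies \eqref{e:phase}.

By \eqref{e:phase} and $\pi$-periodicity, there is a finite expansion
\begin{equation}\label{e:exp}
w_0(t)^{n/2}\cos^{n-1}t=c_1\cos(t+\pi\vs/2)+\sum_{|k|\ge3}c_ke^{ikt}.
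\end{equation}

\emph{Step 3: the frame.} If $\vs=0$, take any design frame and put $w=1$ and $r_1=1$.

Otherwise, choose a compactly supported $m$ which vanishes on $[0,3B]$ and equals $1$ near $|k|B$ for each nonzero frequency $k$ of $w_0$. Define the polynomial
\[
w=1+m(\D/L)\big[\chi\cdot(w_0(t)-1)\big].
\]
By \eqref{e:freq} applied to $1-m$,
\[
w=1+\chi\cdot(w_0(t)-1)+O\big(1/(r_1+L\sin\theta)\big).
\]
Fix $r_1$ so large that $w\asymp1$. Take a well-separated equal-weight cubature with $K\asymp L^d$ nodes $\xi_k$, exact up to degree $nN+\frac n2\deg w$. Give these nodes the new weights $\lambda_k=|\Sd|\,w(\xi_k)/K$. Then (F1) holds. Since $w-1$ has no frequency below $3BL$, (F2) holds with $\tau=6B/5$.

In both cases there is $c_L\asymp1$ such that
\begin{equation}\label{e:nu}
\int P\,d\nu=c_L\int P\,w^{n/2}d\omega\qquad(P\in\mathcal P_{nN}).
\end{equation}

\emph{Step 4: an approximate solution.} Let $v_0=L^{-\alpha_+}J_N^{\alpha_+,\alpha_-}$. By Subsection \ref{s:sph}, $v_0=\chi H\cos t+O(H/\br)$ on the whole sphere. Put $v_1=v_0-m(\D/L)v_0$, where now $m=1$ on $[0,1/B]$ and $m=0$ on $[1,\infty)$. Then $v_1\in\V$. By \eqref{e:freq} and \eqref{e:loc},
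\begin{equation}\label{e:v1}
v_1=\chi H\cos t+O(H/\br).
\end{equation}
We claim that
\begin{equation}\label{e:approx}
\Big|\int w^{n/2}v_1^{n-1}h\,d\omega\Big|\lesssim\|h\|_n\qquad(h\in\V').
\end{equation}

We have
\[
w^{n/2}v_1^{n-1}=\chi H^{n-1}w_0(t)^{n/2}\cos^{n-1}t+O(H^{n-1}/\br).
\]
By \eqref{e:H} and H\"older's inequality, errors of this size are acceptable in \eqref{e:approx}. Insert \eqref{e:exp}. For the terms with $|k|\ge3$, write $h=m(\D/L)h$ with $m$ supported in $[-2B,2B]$, move the multiplier to the other factor, and use \eqref{e:freq}.

For the first harmonic, consider
\[
F=L^{-(n-1)\alpha_+}(\sin\tfrac\theta2)^{2\gamma_+-d+1}(\cos\tfrac\theta2)^{2\gamma_--d+1}J_N^{\gamma_+,\gamma_-}.
\]
The average of $h$ over parallels is a polynomial in $\cos\theta$ of degree less than $N$. Hence $\int Fh\,d\omega=0$. Outside the caps, \eqref{e:jac} and $\gamma_++\gamma_-=\alpha_++\alpha_-$ give
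\[
F=\chi H^{n-1}\cos(t+\pi\vs/2)+O(H^{n-1}/\br).
\]
On the two caps, $\int|F|\,d\omega$ is $O(L^{d-1-(n-1)\alpha_+-\gamma_\pm})=O(L^{\gamma_+-\gamma_\pm})=O(1)$. Since $\|h\|_\infty\lesssim\|h\|_n$, this proves \eqref{e:approx}.

\emph{Step 5: the exact solution.} Let $v$ minimize $\int v^nw^{n/2}d\omega$ over $v_1+\V'$. By \eqref{e:nu},
\begin{equation}\label{e:EL}
\int v^{n-1}h\,d\nu=c_L\int w^{n/2}v^{n-1}h\,d\omega=0\qquad(h\in\V').
\end{equation}
Take $h=v-v_1$. The inequality $|x-y|^n\lesssim(x^{n-1}-y^{n-1})(x-y)$, together with \eqref{e:EL} and \eqref{e:approx}, gives $\|h\|_n^n\lesssim\|h\|_n$. Thus $\|h\|_q\lesssim\|h\|_n\lesssim1$. By \eqref{e:H} and \eqref{e:v1},
\[
\|v\|_q\lesssim1,\qquad\|v-\chi H\cos t\|_n\lesssim1.
\]
On the other hand, the integral of $(\chi H\cos t)^n$ over $\{\theta\le r/L\}$ is at least $cr^{1-\vs}-C$ for $r\le L$. For a fixed large $r$, the function $v$ therefore has $L^n(\omega)$ norm at least one on a set of bounded $\omega$-measure. This shows that $\|v\|_\infty\asymp1$.

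By \eqref{e:EL}, only the component of degree $N$ of $T\varphi$ contributes to $\Ee(v)$. Hence
\[
\Ee(v)\lesssim\|v\|_{2n-2}^{n-1}\,b^*(C/L)=O(L^{-k})\qquad\text{for every }k.
\]
Dividing $v$ by $\|v\|_\infty$ completes the proof.
\end{proof}

\subsection{Odd degrees}

\begin{proposition}\label{p:odd}
Let $n\ge3$ be odd, and fix a design frame on $\Sd$. There are functions $v\in\V_j$ with
\[
\|v\|_\infty=1,\qquad\|v\|_1+\|T^{-1}v\|_\infty\lesssim1,\qquad\Ee(v)\lesssim e^{-cL},
\]
such that $\|g_2\|_{\rm op}\gtrsim A^{n-2}$ whenever the profile is $v$.
\end{proposition}

\begin{proof}
Fix $B_0$ with $\max(1,B/2)<B_0<B$. Choose $\varepsilon>0$ so small that
\[
[B_0-2\varepsilon,B_0+2\varepsilon]\subset(1/B,B),\qquad B+n\varepsilon<2B_0,\qquad(n+2)\varepsilon<1/B.
\]
Use coordinates $x_0,\dots,x_d$ on $\R^{d+1}$, and let $o=(1,0,\dots,0)$. Take a nonzero $m\ge0$ supported in $[-\varepsilon/2,\varepsilon/2]$. Then $P=\K_m(\cdot,o)^2$ has degree at most $\varepsilon L$. With $N=\lfloor B_0L\rfloor$ and $z=x_0+ix_1$, put
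\[
v=P\operatorname{Re}z^N,\qquad h_\pm=P\cdot\Big(x_0+\frac i2\big(x_1\pm\sqrt3\,x_2\big)\Big)^N.
\]
The $N$th powers here are spherical harmonics of degree $N$, of modulus at most one. So $v$ and $h_\pm$ contain only degrees in $[N-\varepsilon L,N+\varepsilon L]$. On these degrees, $T^{-1}$ coincides with a fixed smooth multiplier. By \eqref{e:loc} and \eqref{e:weyl},
\[
\|v\|_\infty\asymp1,\qquad\|v\|_1+\|T^{-1}v\|_\infty+\|T^{-1}h_\pm\|_2\lesssim1.
\]
We may thus postpone the normalization of $v$. All the polynomials integrated below have degree at most $nBL$, and on such polynomials $\nu=c_L\omega$ with $c_L\asymp1$.

Let $h\in\V$, and expand $(\operatorname{Re}z^N)^{n-1}$ by the binomial formula. Under rotations of the $(x_0,x_1)$-plane, every term except the central one has angular frequency of modulus at least $2N$. It is therefore orthogonal to $P^{n-1}h$, whose degree is less than $2N$.

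The central term is a multiple of $y^M$, where $y=x_0^2+x_1^2\in[0,1]$ and $M=N(n-1)/2$. Let $S_M$ be a simple random walk after $M$ steps, and let $\mathsf T_l$ be the Chebyshev polynomials. Then $y^M=\E\,\mathsf T_{|S_M|}(y)$. Discard the event $|S_M|>\varepsilon L$. By Hoeffding's inequality, this approximates $y^M$ uniformly within $2e^{-cL}$ by an element of $\mathcal P_{2\varepsilon L}$. The product of that element with $P^{n-1}$ has degree at most $(n+1)\varepsilon L$, so it is orthogonal to $h$. Hence $\Ee(v)\lesssim e^{-cL}$.

Finally, testing $g_2$ against $T^{-1}h_+$ and $T^{-1}h_-$ gives
\[
\|g_2\|_{\rm op}\gtrsim A^{n-2}\Big|\int v^{n-2}h_+h_-\,d\omega\Big|.
\]
Substitute $x=\exp_o(y/L)$, with $y\in\R^d$. By \eqref{e:loc}, \eqref{e:weyl} and dominated convergence, the integral tends to
\[
\int_{\R^d}\check m(|y|)^{2n}\cos^{n-2}(B_0y_1)\,e^{iB_0y_1}\,dy
=2^{2-n}\binom{n-2}{(n-1)/2}\int_{\R^d}\check m(|y|)^{2n}dy>0.
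\]
The equality holds because the spectrum of $\check m^{2n}$ lies in the ball of radius $n\varepsilon<2B_0$.
\end{proof}

\end{document}
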